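\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{On the Control of Chaotic Density-Dependent Population Processes through Their Noise Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal control of a large population process is commonly approximated by that of its mean-field dynamical system. We study controls that raise birth and death rates together, and hence do not appear in that system at all. We assume nondegenerate noise, an attractor of Lorenz type (the classical Lorenz attractor is included), an initial state with bounded density near a cross-section, and a horizon that is at most a small power of the population size $n$. We show that the mean-field value is asymptotically correct up to the horizon $(\log n)/(2\chi)$, where $\chi$ is the Lyapunov exponent, and that this constant is sharp. On longer horizons, an arbitrarily weak control raises the optimal average reward by an amount independent of $n$, provided some periodic orbit has a mean reward different from the physical mean. A large but bounded control can hold the population near any periodic orbit of the Lorenz attractor for almost all of the remaining time. Feedback that is too coarse to resolve fluctuations of order $\sqrt n$ gains nothing, however it varies in time.
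\end{abstract}

\section{Introduction}
Since the work of Kurtz~\cite{Kurt71}, \cite[Chapter 11]{EK}, density-dependent population processes have been studied through the ordinary differential equation (ODE) that they follow as the population size $n$ grows. On a fixed horizon this approximation extends to optimal values; see Gast, Gaujal and Le Boudec~\cite{GGB}, and Munoz~\cite{Munoz} for recent sharp rates in the related setting of diffusions. Lu, Squillante and Wu~\cite{LSW} consider time-varying rates. They also point out that many population processes share one ODE, since a vector field can be split into births and deaths in many ways, and they simulate a process whose ODE is the Lorenz system.

For long horizons, the known results mostly suggest that the splitting does not matter. Near a stable equilibrium it affects only the fluctuations (see, e.g., \cite{BBL}). Under large deviation assumptions, quasi-stationary laws concentrate on attractors of the limiting system~\cite{FS}. On hyperbolic and Lorenz-type attractors, small diffusion-like noise reproduces the physical (SRB) measure whatever its smooth nondegenerate covariance~\cite{Kifer}.

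Our focus is on what happens when the splitting is itself the control. The controller may add a rate $u\in[0,K]$ to both births and deaths. The drift is unchanged, and the noise remains unbiased and of order $n^{-1/2}$. The mean-field control problem then has no decision variable, and its long-run value is the physical mean $\bar r$ of the reward. We determine the horizon on which this prediction is correct.

Suppose that the ODE has an attractor of Lorenz type with Lyapunov exponent $\chi$, that the noise is nondegenerate, and that the initial state has a bounded density in a flow box around a cross-section. Let $V_n^K$ be the optimal average reward on $[0,T]$, where $T\to\infty$, $T\le n^\kappa$ for a small $\kappa>0$, and $T/\log n\to\theta\in[0,\infty]$. We first reduce the process to a scalar martingale with controlled variance, and deduce that $V_n^K\to\bar r$ when $\theta\le1/(2\chi)$. For every $\theta$, policies that are too coarse to resolve the scale $n^{-1/2}$ also earn $\bar r$ (Theorem~\ref{thm:mf}).

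We then turn to $\theta>1/(2\chi)$. If some periodic orbit has a mean reward different from $\bar r$, we prove that
\[
\liminf_{n\to\infty}V_n^K\ \ge\ \bar r+c\min\{K,1\}\qquad\text{for every }K>0
\]
(Theorem~\ref{thm:small}). If the largest mean $r_{\max}$ over invariant measures is approached by periodic orbits, then as first $n$ and then $K$ tend to infinity, the value tends to
\[
\bar r+\Big(1-\frac1{2\chi\theta}\Big)(r_{\max}-\bar r)
\]
(Theorem~\ref{thm:large}). Thus the mean-field system does not determine the optimal value to leading order, even though there is a single attractor, a single physical measure and a horizon far too short for metastability. The reason is that the macroscopic path is decided at scale $n^{-1/2}$, a time of order $\log n$ in advance. At that scale, changing the variance by a constant factor is a perturbation of order one.

Several earlier ideas enter. Ott, Grebogi and Yorke~\cite{OGY} stabilize periodic orbits by small changes of the \emph{drift}, which are not available here. Stabilization by multiplicative noise (see, e.g., \cite{BR}) uses noise that does not tend to zero. The localization of martingales with controlled variance, which is governed by Barenblatt's equation, is studied in \cite{Alex,GPZ,AZ}. Comparing a random path with a shadowing orbit goes back to Kifer~\cite{Kifer}, and our regular times are a version of the hyperbolic times of~\cite{ABV}. To our knowledge, it has not been shown before that a bounded control of a vanishing variance can change the statistics of a chaotic attractor.

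Section~\ref{sec:stoch} gives the model, the scalar reduction and the positive mean-field results. Section~\ref{sec:dyn} constructs the improving policies and treats the Lorenz system. Appendix~\ref{app:lem} proves the deterministic lemmas, and Appendix~\ref{app:known} states the results that we quote from dynamical systems theory.

\section{Density-Dependent Stochastic Population Processes}\label{sec:stoch}
We define the controlled process and the class of attractors, reduce the process to one dimension, and then identify the cases in which the mean-field value is correct.

\subsection{Mathematical Model}\label{sec:model}
Let $F$ be a $C^2$ vector field on $\mathbb R^d$ with flow $\varphi_t$. Let $\cU$ be compact with $\varphi_t\cU\subset\operatorname{int}\cU$ for $t>0$, and put $\Lambda=\bigcap_{t\ge0}\varphi_t\cU$. The scaled population $X_t\in n^{-1}\mathbb Z^d$ is a nonexplosive process that jumps by $\ell/n$, for $\ell$ in a finite subset of $\mathbb Z^d$, with intensity
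\[
n\big[\beta_{\ell,t}(X_{t-})+u_t\,\gamma_{\ell,t}(X_{t-})\big].
\]
A \emph{policy} is a predictable process $u_t\in[0,K]$. The rates are nonnegative and Borel. On $\cU$ they are bounded and Lipschitz in $x$, uniformly in $t$, and satisfy
\[
\sum_\ell\ell\,\beta_{\ell,t}(x)=F(x),\qquad\sum_\ell\ell\,\gamma_{\ell,t}(x)=0 .
\]
The quadratic forms $\Gamma^\beta_t(x,\omega)=\sum_\ell(\omega\cdot\ell)^2\beta_{\ell,t}(x)$ and $\Gamma^\gamma_t(x,\omega)$, defined likewise, are assumed uniformly positive definite on $\cU$. Under every policy the mean-field limit is $\dot x=F(x)$.

Fix $\eta\in(0,1/2)$. A policy is \emph{coarse} if $u_t=u_n(t,X_{t-})$, where $u_n$ is Borel and has Lipschitz constant at most $n^{1/2-\eta}$ in $x$. All open-loop policies are coarse.

We next describe the attractor. There is a cross-section $\Xi$ whose flow box $\cB=\bigcup_{|t|\le t_\cB}\varphi_t\Xi\subset\operatorname{int}\cU$ has $C^{1+\alpha}$ coordinates $I\times\mathbb D\times[-t_\cB,t_\cB]$. Here $0<\alpha<1$, $I$ is a compact interval, $\mathbb D$ is a closed ball and the last coordinate is flow time. Let $\pi:\cB\to I$ be the first coordinate. Let $\cB_0=I\times\mathbb D_0\times[-t_\cB/2,t_\cB/2]$ for a smaller concentric ball $\mathbb D_0$. Let $\cC\subset I$ be a finite set containing the endpoints, and put $\dd(y)=\min\{\operatorname{dist}(y,\cC),1/2\}$. We assume that $\Lambda$ is \emph{of Lorenz type}, by which we mean the following.

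\begin{itemize}
\item[(A1)] On $\Xi\setminus\pi^{-1}\cC$ there is a continuous return time $\tau\ge2t_\cB$ with $Px:=\varphi_{\tau(x)}x\in\Xi\cap\cB_0$, and $\pi\circ P=f\circ\pi$ for a map $f:I\setminus\cC\to I$. We extend $\tau$ and $P$ to $\cB$ along the flow, and write $t_j(x)=\sum_{i<j}\tau(P^ix)$.
\item[(A2)] If $\pi x=\pi x'$, then $|t_j(x)-t_j(x')|\le C|x-x'|$ whenever these are defined. Also, for some $|t'|\le C|x-x'|$, we have $|\varphi_tx-\varphi_{t+t'}x'|\le Ce^{-ct}|x-x'|$ for all $t\ge0$.
\item[(A3)] The covector $\omega_t(x)=d\pi(x)\,D\varphi_t(x)^{-1}$ satisfies $|\omega_t(x)|\le Ce^{-ct}$ for $x\in\cB$ and $t\ge0$.
\item[(A4)] On each component of $I\setminus\cC$, the map $f$ is $C^1$, $1/|f'|$ is $\alpha$-H\"older and $|f'|\le C\dd^{-C}$. The map has a unique absolutely continuous invariant probability $\nu$, and each of its periodic points has dense preimages.
\item[(A5)] Write $D_j=|(f^j)'|$. There are a probability $\mu$ and constants $\bar\tau,\chi>0$ such that, for almost every $y\in I$ and all $x\in\pi^{-1}y$, the time averages of $x$ converge to $\mu$, $t_j(x)/j\to\bar\tau$, and $j^{-1}\log D_j(y)\to\chi\bar\tau$.
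\end{itemize}
Section~\ref{sec:lorenz} verifies these conditions for the Lorenz equations. Differentiating $\pi\circ P^j=f^j\circ\pi$ and using (A3) and (A4) gives
\begin{equation}\label{eq:basic}
\omega_{t_j(x)+t}(x)=\frac{\omega_t(P^jx)}{(f^j)'(\pi x)},\qquad
ce^{ct_j(x)}\le D_j(\pi x)\le Ce^{Ct_j(x)},\qquad
\tau(x)\le C|\log\dd(\pi x)|.
\end{equation}
Since $|f'|\ge c$, the box $\cB$ contains the ball of radius $c\,\dd(\pi x)$ about $Px$. For $y\in I$, let $\iota y\in\Xi$ be the centre of the fibre $\pi^{-1}y$ and put $t_j(y)=t_j(\iota y)$. We call $[t_j(y),t_{j+1}(y))$ the $j$th \emph{flight} of $y$.

The initial state $X_0$ is a lattice point nearest to a random point $x^\circ$, which has a fixed bounded density on $\cB_0$. For a bounded Lipschitz reward $r$, define
\[
J_n(u)=\ex\,\frac1T\int_0^Tr(X_t)\,dt,\qquad V_n^K=\sup_uJ_n(u).
\]
Let $\bar r=\int r\,d\mu$; by (A5) this is the limit of the mean-field value. Let $r_{\max}$ be the largest mean of $r$ under an invariant probability on $\Lambda$. Let $\cP$ be the set of flow orbits of periodic points of $P$, and let $r(\cO)$ be the time average of $r$ on $\cO\in\cP$. Throughout, $T=T_n$ satisfies
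\begin{equation}\label{eq:T}
T\to\infty,\qquad T\le n^{\kappa},\qquad \frac T{\log n}\to\theta\in[0,\infty],
\end{equation}
where $\kappa=a/4$ and $a>0$ is the constant of Proposition~\ref{prop:red}. We write
\[
\e=n^{-1/2},\qquad T_0=\frac{\log n}{2\chi},\qquad w=\Big(1-\frac1{2\chi\theta}\Big)^+ .
\]
Constants $C,c$ do not depend on $n$, and subscripts show their dependence on parameters introduced later. All statements are for $n$ large given those parameters and $K$. Errors that vanish as $n\to\infty$ may depend on all of them.

\subsection{Scalar Reduction of Process}
Put $G_S(y)=\int_0^Sr(\varphi_t\iota y)\,dt$, with $G_S=0$ for $S\le0$. Fix $m=\lceil2T/t_\cB\rceil$, so that every flight beginning by time $T$ has index less than $m$. We encode the whole path of $X$ by one point $Z_\infty\in I$. Informally, $Z_t$ is the current prediction of that point and $\sigma_t$ is the variance that remains if no further control is used. The event $\dd(\pi x^\circ)<2n^{-a}$ has probability $o(1)$, and we condition it away.

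\begin{proposition}\label{prop:red}
There is $a>0$, independent of $K$, with the following property. Under any policy there are a stopping time $\zeta\le T$, adapted processes $Z_t$ and $\sigma_t>0$, and a continuous increasing clock $\Sigma_t$, such that the following hold on $[0,\zeta]$.
\begin{enumerate}
\item[(i)] $Z_0=\pi X_0$ and $c\e^2\le\sigma_0\le C\e^2$. Apart from at most $CT$ corrections, $Z$ is a martingale and
\[
d\langle Z\rangle=(1+\lambda_t)(1+O(n^{-a}))\,d\Sigma,\qquad d\sigma=-d\Sigma .
\]
Here $\lambda_t$ is $u_t$ times a predictable functional of the path with values in $[c_0,C]$, where $c_0>0$.
\item[(ii)] All jumps and corrections of $Z$ are $O(n^{-a}\sqrt\sigma)$, the corrections of $\sigma$ are $O(n^{-a}\sigma)$, and $\int_0^\zeta d\Sigma/\sigma\le CT\log n$.
\end{enumerate}
Continue after $\zeta$ by $d\Sigma=-d\sigma=dt$ and $dZ=\sqrt{1+\lambda_t}\,dB_t$, where $B$ is an independent Brownian motion and $\lambda\ge0$ is predictable and bounded uniformly in $n$. Let $Z_\infty$ be the value of $Z$ when $\sigma$ reaches zero. With probability $1-o(1)$, uniformly over policies, the following also holds.
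\begin{enumerate}
\item[(iii)] $|Z_\infty-\pi x^\circ|\le C\e\log^2n$, and $\int_0^Sr(X_t)\,dt=G_S(Z_\infty)+O(1)$ for all $S\le\zeta$. Either $\zeta=T$, or $\zeta=t_k(Z_\infty)+O(1)$ for some $k<m$ with $\dd(f^kZ_\infty)\le2n^{-a}$.
\end{enumerate}
The same holds if $\beta$ depends on $n$ and has Lipschitz constant $O(n^{1/2-\eta})$, its other bounds being uniform.
\end{proposition}

\begin{proof}
\emph{One flight.} Let $\cM_t=X_t-X_0-\int_0^tF(X_s)\,ds$. Starting from $\hat t_0=0$, put
\[
x_k=X_{\hat t_k},\qquad y_k=\pi x_k,\qquad\hat t_{k+1}=\hat t_k+\tau(x_k),\qquad
Y_t=\int_{\hat t_k}^t\omega_{s-\hat t_k}(x_k)\cdot d\cM_s\quad(\hat t_k<t\le\hat t_{k+1}).
\]
Let $\zeta$ be the earliest of $T$, the first $\hat t_k$ with $\dd(y_k)<n^{-a}$, and the first time at which $|Y_t|$ or $|\cM_t-\cM_{\hat t_k}|$ exceeds $\e\log^2n$ during a flight. Flights before $\zeta$ last at most $Ca\log n$, by \eqref{eq:basic}. Both martingales have jumps $O(\e^2)$ and variance $O(\e^2\log n)$ per flight. By Bernstein's inequality for martingales, the third kind of stop has probability $o(1)$.

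Below, the constant in $n^{Ca}$ depends only on the flow. Gronwall's inequality gives $|X_{\hat t_k+t}-\varphi_tx_k|\le\e n^{Ca}$ during flight $k$. Variation of constants then gives
\[
X_{\hat t_k+t}-\varphi_tx_k=D\varphi_t(x_k)\int_0^tD\varphi_s(x_k)^{-1}d\cM_{\hat t_k+s}+O(\e^2n^{Ca}).
\]
For small $a$ it follows that $x_{k+1}\in\cB$. Expanding $\pi$ at $Px_k$, and using \eqref{eq:basic} and (A4), we obtain
\begin{equation}\label{eq:flight}
y_{k+1}=f(y_k'),\qquad y_k'=y_k+Y_{\hat t_{k+1}}+O(\e^{1+\alpha}n^{Ca}).
\end{equation}

\emph{Pulling back.} We construct $z_k$, starting from $z_0=y_0$, so that
\begin{equation}\label{eq:ind}
f^kz_k=y_k,\qquad|f^iz_k-y_i|\le C\e\log^2n\quad(i\le k).
\end{equation}
Given $z_k$, let $I_k$ be the interval of radius $\e\log^3n/D_k(z_k)$ about it. We have $\dd(f^iz_k)\ge n^{-a}/2$ and $D_i(z_k)/D_k(z_k)\le Ce^{-c(k-i)}$ for $i<k$. By Lemma~\ref{lem:dist}, $f^k$ is a diffeomorphism on $I_k$ with distortion $1+O(\e^\alpha n^{Ca})$. Let $z_{k+1}\in I_k$ solve $f^kz_{k+1}=y_k'$. Then $|f^iz_{k+1}-f^iz_k|\le Ce^{-c(k-i)}\e\log^2n$ for $i\le k$. Summing these increments proves \eqref{eq:ind} with a uniform constant.

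For $\hat t_k\le t<\hat t_{k+1}$ define, with $Y$ restarted from zero at $\hat t_k$,
\[
Z_t=z_k+\frac{Y_t}{(f^k)'(z_k)},\qquad
\sigma_t=\frac{\e^2}{D_k(z_k)^2}\int_t^\infty\Gamma^\beta_s\big(\varphi_{s-\hat t_k}x_k,\ \omega_{s-\hat t_k}(x_k)\big)\,ds .
\]
Within flights put $d\Sigma=-d\sigma$ and $\lambda_t=u_t\Gamma^\gamma_t/\Gamma^\beta_t$, both forms being evaluated at the arguments above. The corrections are the changes of definition at the times $\hat t_k$. During flight $k$ we have $\e n^{-Ca}\le D_k(z_k)\sqrt{\sigma_t}\le C\e$, which gives the bound on $\int d\Sigma/\sigma$. With \eqref{eq:flight}, it also shows that jumps and corrections of $Z$ are $O(\e^\alpha n^{Ca}\sqrt\sigma)$. Replacing $X_t$ by the deterministic flight in $d\langle Z\rangle$ makes a relative error $O(n^{-\eta+Ca})$.

To estimate the corrections of $\sigma$, put $v(t,x)=\int_0^\infty\Gamma^\beta_{t+s}(\varphi_sx,\omega_s(x))\,ds\in[c,C]$. By \eqref{eq:basic}, the values of $\sigma$ just before and at $\hat t_{k+1}$ are
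\[
\frac{\e^2v(\hat t_{k+1},Px_k)}{D_k(z_k)^2f'(y_k)^2}\qquad\text{and}\qquad
\frac{\e^2v(\hat t_{k+1},x_{k+1})}{D_k(z_{k+1})^2f'(y_k')^2}.
\]
If $E=|x-x'|^\alpha+n^{1/2-\eta}|x-x'|\le1$, then (A3) gives
\[
|v(t,x)-v(t,x')|\le C\int_0^\infty e^{-cs}\min\{1,e^{Cs}E\}\,ds\le CE^c.
\]
All relative errors are therefore $O(n^{-a})$ once $a$ is small enough. This proves (i) and (ii).

Finally, let $k$ be the last index with $\hat t_k\le\zeta$. With probability $1-o(1)$ we have $|Z_\infty-Z_\zeta|\le\sqrt{\sigma_\zeta}\log n$. Then $|f^iZ_\infty-y_i|\le C\e\log^2n$ for $i\le k$, and (iii) follows from Lemma~\ref{lem:shadow} with $e_i=\e n^{Ca}$.
\end{proof}

We use the proposition through It\^o's formula. Let $\vartheta\le\vartheta'$ be stopping times. Let $W(z,\sigma)$ be a smooth $\cF_\vartheta$-measurable function with $|\partial_z^i\partial_\sigma^jW|\le A\sigma^{-i/2-j}$ for $i\le3$ and $j\le1$ on the relevant range. Taylor's formula, with (i) and (ii), gives
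\begin{equation}\label{eq:ito}
\ex\Big[W(Z,\sigma)\Big|_\vartheta^{\vartheta'}-\int_\vartheta^{\vartheta'}\Big(\frac{1+\lambda}2W_{zz}-W_\sigma\Big)d\Sigma\ \Big|\ \cF_\vartheta\Big]=O(An^{-a}T\log n).
\end{equation}
We call a quantity \emph{negligible} if it is $O(n^{-a/2}\log^2n)$. The error in \eqref{eq:ito} is negligible when $A\le CT\log n$, and a sum of $CT$ negligible terms tends to zero.

\subsection{Mean-Field Analysis of Optimal Control}
For $\delta\in(0,1/2)$, define three functions on $I$, extended by zero to $\mathbb R$:
\[
G=G_T,\qquad H=H_m=\sum_{i<m}h\circ f^i,\qquad\Psi=\sum_{i<m}(3-n^a\,\dd\circ f^i)^+,
\]
where $h=\min\{\log^+(\delta/\dd),\log n\}$. The function $G$ is the reward and $H$ measures recurrence to $\cC$. The function $\Psi$ detects an early stop: in Proposition~\ref{prop:red}(iii), $\zeta<T$ implies $\Psi(Z_\infty)\ge1$.

Let $U_\Phi(z,\sigma)$ be the mean of $\Phi$ under the normal law with mean $z$ and variance $\sigma$. It satisfies $\partial_\sigma U_\Phi=\frac12\partial_z^2U_\Phi$, and \eqref{eq:ito} applies to it with $A=C\|\Phi\|_\infty$. The mixture of the normal laws with parameters $(Z_0,\sigma_0)$ has a bounded density, and has mass $o(1)$ outside $I$. Hence (A5) and Theorem~\ref{thm:keller} give
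\begin{equation}\label{eq:init}
\ex U_G(Z_0,\sigma_0)=\bar rT+o(T),\qquad\ex U_H(Z_0,\sigma_0)\le C\delta T,\qquad\ex U_\Psi(Z_0,\sigma_0)\le CTn^{-a}.
\end{equation}

No policy can influence the beginning of the path, in the following sense.

\begin{lemma}\label{lem:start}
Fix $\varsigma\in(0,1/4)$ and put $j_1=\lfloor(1-\varsigma)T_0/\bar\tau\rfloor$. With probability $1-o(1)$, uniformly over policies, $z=Z_\infty$ satisfies $\dd(f^jz)\ge\log^{-3}n$ for $j\le j_1$,
\[
t_{j_1}(z)=(1-\varsigma+o(1))T_0,\qquad\log D_{j_1}(z)=(1-\varsigma+o(1))\log(1/\e),
\]
and $G_S(z)=\int_0^Sr(\varphi_tx^\circ)\,dt+O(1)$ for all $S\le(1-2\varsigma)T_0$.
\end{lemma}
\begin{proof}
Let $y=\pi x^\circ$. By Theorem~\ref{thm:keller} and (A5), with probability $1-o(1)$ we have $\dd(f^jy)\ge\log^{-2}n$ and $D_j(y)\le\e^{-1+\varsigma/2}$ for all $j\le j_1$, and the two displayed relations hold for $y$. Now apply Lemma~\ref{lem:dist} to the interval of radius $\e\log^3n$ about $y$, which contains $z$.
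\end{proof}

\begin{theorem}\label{thm:mf}
Assume the setting of Section~\ref{sec:model}, including \eqref{eq:T}, and fix $K\ge0$. Every sequence of coarse policies has $J_n\to\bar r$. Moreover,
\[
\bar r\ \le\ \liminf_{n\to\infty}V_n^K\ \le\ \limsup_{n\to\infty}V_n^K\ \le\ \bar r+w\,(r_{\max}-\bar r).
\]
In particular, $V_n^K\to\bar r$ if $\theta\le1/(2\chi)$.
\end{theorem}
\begin{proof}
A coarse policy can be absorbed into $\beta$, after which $\lambda=0$. By \eqref{eq:ito} and \eqref{eq:init}, $\ex G(Z_\infty)=\bar rT+o(T)$ and $\ex\Psi(Z_\infty)\to0$. Proposition~\ref{prop:red}(iii) gives $J_n\to\bar r$, and hence also the lower bound.

Now take any policy and put $S=\min\{T,(1-2\varsigma)T_0\}$. By Lemma~\ref{lem:start} and Proposition~\ref{prop:red}(iii), with probability $1-o(1)$ we have $\zeta\ge S$, and the reward on $[0,S]$ is $\bar rS+o(S)$. Divide $[0,T]$ into blocks of a fixed length $S_1$. By the Bernstein and Gronwall inequalities, with probability $1-o(1)$ the process stays in $\cU$ and follows a solution of the ODE to within $n^{-1/4}$ on every block. Limits of time averages are invariant measures, so
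\[
\limsup_{S_1\to\infty}\ \sup_{x\in\cU}\frac1{S_1}\int_0^{S_1}r(\varphi_tx)\,dt\le r_{\max}.
\]
The expected reward on $[S,T]$ is thus at most $r_{\max}(T-S)+o(T)$. Let $\varsigma\to0$.
\end{proof}

\section{Chaotic Dynamical Systems}\label{sec:dyn}
We now construct policies that improve on $\bar r$ when $w>0$. By Proposition~\ref{prop:red}, any predictable rule that chooses $\lambda_t\in[0,c_0K]$ from the history of $(Z,\sigma)$ defines a policy, with $u=0$ after $\zeta$. We apply the same rule to the continuation of $(Z,\sigma)$. Up to small errors, the task is then to choose the variance of a scalar martingale so that $\ex G(Z_\infty)$ is large.

\subsection{Model of the Interventions}
Fix $\cO\in\cP$; constants may depend on it. Let $x_\cO\in\cO\cap\Xi$ have period $q$ under $P$, and put $y_\cO=\pi x_\cO$ and $T_\cO=t_q(x_\cO)$. The policies have four parameters, which will be chosen in this order:
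\begin{itemize}
\item a number $\delta<\min_i\dd(f^iy_\cO)$;
\item a radius $R\ge20$;
\item a number $l$ of periods, which determines $L=l\log D_q(y_\cO)$;
\item an integer $M\ge L+2$.
\end{itemize}

Let $b>0$ be the small constant fixed in Appendix~\ref{app:lem}. A pair $(z,j)$ is \emph{$Q$-regular} if
\begin{equation}\label{eq:reg}
\dd(f^iz)\ge Q^{-1}e^{-b(j-i)}\quad\text{and}\quad D_{j+1}(z)/D_i(z)\le Q^{j+1-i}\qquad(0\le i\le j).
\end{equation}
Lemmas~\ref{lem:pliss} and~\ref{lem:target} provide constants $Q\le Q_*$ depending on $\delta$. We call flight $j$ of $z$ \emph{regular} if $(z,j)$ is $Q$-regular. A \emph{target at scale $s$} is a point $z_*$, together with an index $j_*$, such that
\[
f^{j_*}z_*=y_\cO,\qquad Q_*^{-1}\le sD_{j_*}(z_*)\le Q_*,\qquad t_{j_*}(z_*)+lT_\cO\le T,
\]
and $(z_*,j_*+kq)$ is $Q_*$-regular for every $k\ge0$.

Let $\vartheta_i$ be the first time at which $\sigma\le e^{-2i}$. We consider integers $i\ge i_0=\lceil\log(1/\e)+C\rceil$, with $C$ such that $e^{-2i_0}<\sigma_0$. At time $\vartheta_i$ we start an \emph{intervention} if none was started at the previous $M-1$ indices and there is a target at scale $s=e^{-i}$ within distance $Rs$ of $Z$. Its \emph{window} is $\{i,\dots,i+M-1\}$. The interventions are specified in the next subsection; each ends before $\vartheta_{i+M}$. Between interventions, $\lambda=0$.

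By \eqref{eq:basic}, targets exist only for $i\le CT$. The number $N$ of interventions is therefore at most $CT/M$. Let $\Delta_\Phi$ be the expected increment of $U_\Phi(Z,\sigma)$ during an intervention, given the history at its start. By \eqref{eq:ito},
\begin{equation}\label{eq:master}
\ex\Phi(Z_\infty)=\ex U_\Phi(Z_0,\sigma_0)+\ex\sum_{\text{interventions}}\Delta_\Phi+o(1),\qquad\Phi=G,H,\Psi .
\end{equation}
In both constructions $\Delta_\Psi$ will be negligible. Then $\pr(\Psi(Z_\infty)\ge1)\to0$, and Proposition~\ref{prop:red}(iii) gives
\begin{equation}\label{eq:value}
TJ_n=\bar rT+\ex\sum_{\text{interventions}}\Delta_G+o(T).
\end{equation}

We need enough interventions to occur under the \emph{controlled} law. Give flight $j$ of $Z_\infty$ the \emph{level} $\lceil\log D_j(Z_\infty)\rceil$. By \eqref{eq:basic}, at most $C$ flights share a level, and a regular flight lasts at most $C_\delta$. Let $\Theta$ be the total duration of the regular flights whose level lies in a window. Then $\Theta\le C_\delta MN$.

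\begin{lemma}\label{lem:count}
Suppose that $w>0$ and $\Delta_\Psi$ is negligible. Suppose also that
\begin{equation}\label{eq:tail}
\pr\big(|Z_\infty-Z_{\vartheta_i}|>(R-1)e^{-i}\ \big|\ \cF_{\vartheta_i}\big)\le p
\end{equation}
whenever $i\ge i_0$ lies in no window. Then
\[
(w-o(1))\,T\ \le\ C\log(1/\delta)\,\ex H(Z_\infty)+C_\delta\,pT+\ex\Theta .
\]
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:start}, intersected with $\{\Psi(Z_\infty)<1\}$. Consider the flights of $Z_\infty$ that meet the interval $[(1+C\varsigma)T_0,\ T-lT_\cO-Q_*]$. By Lemma~\ref{lem:pliss}, the irregular ones last at most $C\log(1/\delta)H(Z_\infty)$ in total.

A regular one has a level $i\in[i_0,CT]$, by Lemma~\ref{lem:start} and \eqref{eq:basic}, if the constant in $1+C\varsigma$ is large enough. Lemma~\ref{lem:target}(i) gives a target at scale $e^{-i}$ within $e^{-i}$ of $Z_\infty$. If $i$ lies in no window, that target was farther than $Re^{-i}$ from $Z_{\vartheta_i}$, so the event in \eqref{eq:tail} occurs. The expected total duration of such flights is at most $C_\delta pT$. The remaining flights are counted in $\Theta$. Take expectations and let $\varsigma\to0$.
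\end{proof}

\subsection{Optimal Control Results}
Our first main result shows that the horizon in Theorem~\ref{thm:mf} is sharp, however weak the control is.

\begin{theorem}\label{thm:small}
Assume the setting of Section~\ref{sec:model}, including \eqref{eq:T}. Suppose that $\theta>1/(2\chi)$ and that $r(\cO)\ne\bar r$ for some $\cO\in\cP$. Then there is $c>0$, which may depend on $\theta$ but not on $K$, such that
\[
\liminf_{n\to\infty}V_n^K\ \ge\ \bar r+c\min\{K,1\}\qquad\text{for all }K>0 .
\]
\end{theorem}
\begin{proof}
Put $\bar\lambda=\min\{c_0K,1\}$. We add variance at places where $U_G$ is strictly convex. Until the last step, constants may depend on $\delta,R,l$, but not on $M$, $K$ or the target.

\emph{Finding convexity.} For a target $z_*$ at scale $s$, let
\[
W(\xi,\varrho)=U_G(z_*+s\xi,s^2\varrho)-U_G(z_*,s^2),\qquad\text{so that}\quad W_\varrho=\tfrac12W_{\xi\xi}.
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:target}(ii), we can fix $l$ so that $e^{-2L}<1/4$ and $|W(0,e^{-2L})-W(0,1/4)|\ge1$ for every target. Hence $|W_{\xi\xi}(0,\varrho_0)|\ge8$ for some $\varrho_0\in[e^{-2L},1/4]$.

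Lemma~\ref{lem:smooth} also gives $|W(\xi,\varrho)|\le C\log^2(2+|\xi|)$ for $e^{-2L}/8\le\varrho\le2$. This holds on any fixed range of $\xi$ once $n$ is large, with $C$ independent of that range. Interior estimates for the heat equation then bound the derivatives of $W$ locally, uniformly over targets.

We claim that $W_{\xi\xi}(\xi_0,\varrho_0)\ge c$ for some $|\xi_0|\le C$. This is clear if $W_{\xi\xi}(0,\varrho_0)\ge8$. Otherwise $W_{\xi\xi}(\cdot,\varrho_0)\le-4$ on a fixed interval $[-c',c']$. Then either $W_\xi(c',\varrho_0)\le-c'$ or $W_\xi(-c',\varrho_0)\ge c'$; by symmetry, assume the former. The logarithmic growth bound forces $W_\xi(\cdot,\varrho_0)\ge-c'/2$ somewhere in a fixed interval $[c',C]$. The mean value theorem now proves the claim. By the derivative bounds, there is a constant $0<c_*<e^{-2L}/2$ such that
\[
W_{\xi\xi}\ge c_*\qquad\text{when }|\xi-\xi_0|\le c_*\text{ and }|\varrho-\varrho_0|\le c_* .
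\]

\emph{The intervention.} Keep $\lambda=0$ until $\sigma\le s^2\varrho_0$. If at that time $|(Z-z_*)/s-\xi_0|\le c_*$, use $\lambda=\bar\lambda$ until $\sigma\le\sigma_e:=s^2(\varrho_0-c_*)$. Otherwise end the intervention. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, the increment of $Z/s$ during the wait is asymptotically normal with variance $1-\varrho_0\in[3/4,1]$. The control is therefore used with conditional probability at least $c$.

While it is used, apply \eqref{eq:ito} to $U_\Phi(z,\sigma+\bar\lambda(\sigma-\sigma_e))$, for which the integrand vanishes. Up to a negligible error, the expected increment of $U_\Phi$ is
\[
U_\Phi\big(Z,s^2(\varrho_0+\bar\lambda c_*)\big)-U_\Phi\big(Z,s^2\varrho_0\big),
\]
where $Z$ is evaluated at the end of the wait. For $\Phi=G$ this is at least $\bar\lambda c_*^2/2$. For $H$ and $\Psi$ it is bounded by Lemma~\ref{lem:smooth}. Thus
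\[
\Delta_G\ge c_{\delta,R,l}\,\bar\lambda,\qquad\Delta_H\le C_{\delta,R,l},\qquad\Delta_\Psi\text{ is negligible}.
\]

\emph{Counting.} Since $\lambda\le1$, Chebyshev's inequality gives \eqref{eq:tail} with $p=C/R^2$. By Lemma~\ref{lem:count}, \eqref{eq:init} and \eqref{eq:master},
\[
w-o(1)\le C\delta\log(1/\delta)+\frac{C_\delta}{R^2}+\frac{C_{\delta,R,l}}M+C_\delta M\,\frac{\ex N}T .
\]
Choose $\delta$, then $R$, then $l$ as above, and then $M$, so that each of the first three terms on the right is at most $w/5$. Then $\ex N\ge cT$. None of these choices involves $K$, and \eqref{eq:value} completes the proof.
\end{proof}

Our second main result shows that a large bounded control can enforce any orbit of $\cP$ after time $T_0$.

\begin{theorem}\label{thm:large}
Assume the setting of Section~\ref{sec:model}, including \eqref{eq:T}. For every $\cO\in\cP$,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}V_n^K\ \ge\ \bar r+w\,(r(\cO)-\bar r).
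\]
Consequently, if $r_{\max}=\sup_{\cO\in\cP}r(\cO)$, then
\begin{equation}\label{eq:exact}
\lim_{K\to\infty}\liminf_{n\to\infty}V_n^K=\lim_{K\to\infty}\limsup_{n\to\infty}V_n^K=\bar r+\Big(1-\frac1{2\chi\theta}\Big)^+(r_{\max}-\bar r).
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:mf}, it suffices to prove the first claim when $w>0$ and $r(\cO)>\bar r$. Put $\bar\lambda=c_0K$, $M=\lceil L\rceil+2$ and $\rho=e^{-L}$. We take $l$ large given $\delta$ and $R$, and $K$ large given $l$.

\emph{The intervention.} Let $\xi=(Z-z_*)/s$. Use $\lambda_t=\bar\lambda$ when $|\xi_{t-}|>\rho$, and $\lambda_t=0$ otherwise. The intervention ends in \emph{success} as soon as $\sigma\le2\rho^2s^2$ and $|\xi|\le\rho$. It ends in \emph{failure} if, before that, $\sigma\le\rho^2s^2$ or $|\xi|\ge\bar\lambda^{1/2}$.

Let $W(\xi)$ be $|\xi|\bar\lambda^{-1/2}-\xi^2/(2\bar\lambda)$, multiplied by a smooth cutoff that vanishes for $|\xi|\le\rho/2$ and equals one for $|\xi|\ge\rho$. On the relevant range $W\ge0$. For $|\xi|\le\rho$ we have $W''\le C_l\bar\lambda^{-1/2}$, and for $|\xi|>\rho$ we have $(1+\bar\lambda)W''\le-1$. Initially $W\le R\bar\lambda^{-1/2}$. Hence \eqref{eq:ito}, conditioned on the start of the intervention, gives
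\[
\ex\,W(\xi_{\rm end})+\frac1{2s^2}\,\ex\int\mathbf 1_{\{|\xi|>\rho\}}\,d\Sigma\ \le\ C_{R,l}\,\bar\lambda^{-1/2}.
\]
On failure, either $W(\xi_{\rm end})\ge1/3$ or the integral is at least $\rho^2s^2/2$. Failure therefore has conditional probability at most $p_K:=C_{R,l}\bar\lambda^{-1/2}$.

By Lemma~\ref{lem:smooth}, a failure changes $U_G$ and $U_H$ by at most $C_{\delta,R,l}\log^2\bar\lambda$. This contributes at most one to the expectation when $K$ is large. On success, apply the same lemma at $(z_*,j_*)$ and at $(z_*,j_*+lq)$. It shows that the increment is $U_\Phi(z_*,\rho^2s^2)-U_\Phi(z_*,s^2)+O_{\delta,R}(1)$. Lemma~\ref{lem:target}(ii) then gives
\begin{equation}\label{eq:incr}
\Delta_G=lT_\cO(r(\cO)-\bar r)+o(l),\qquad\Delta_H\le C_{\delta,R},
\end{equation}
where $o(l)$ refers to $l\to\infty$ with $\delta,R$ fixed. By Lemma~\ref{lem:smooth}, $\Delta_\Psi$ is negligible.

\emph{A tail bound uniform in $K$.} Suppose $i$ lies in no window. The later interventions have scales at most $e^{-i-1},e^{-i-1-M},\dots$. A success moves $Z$ by at most $R+1$ times its scale, and a failure by at most $2\bar\lambda^{1/2}$ times its scale. Except with probability $p_K\lceil\log\bar\lambda\rceil$, there is no failure among the next $\lceil\log\bar\lambda\rceil$ interventions. All later interventions together then move $Z$ by at most $(R/2+1)e^{-i}$. The motion between interventions is a martingale of variance at most $2e^{-2i}$, plus corrections of total size $o(e^{-i})$. Thus \eqref{eq:tail} holds with $p=C/R^2$ when $K$ is large.

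The same argument applies from the end of a success, with $\rho s$ in place of $e^{-i}$. Each intervention therefore satisfies
\begin{equation}\label{eq:stay}
|Z_\infty-z_*|\le R\rho s
\end{equation}
with conditional probability at least $1-C/R^2$.

\emph{Counting.} Suppose \eqref{eq:stay} holds. Apply \eqref{eq:adm} to the regular pair $(z_*,j_*+lq)$, and then Lemma~\ref{lem:dist}. For $j\le j':=j_*+lq-C_{\delta,R}$, the derivatives $D_j(Z_\infty)$ and $D_j(z_*)$ are comparable and $t_j(Z_\infty)=t_j(z_*)+O(1)$. Since $D_j$ grows exponentially, a flight whose level lies in this window has index between $j_*-C_{\delta,R}$ and $j'+C_{\delta,R}$. By (A2), the flights with index in $[j_*,j')$ last at most $lT_\cO+C$ in total. The window thus contributes at most $lT_\cO+C_{\delta,R}$ to $\Theta$. If \eqref{eq:stay} fails, it contributes at most $C_\delta M$.

Insert these bounds into Lemma~\ref{lem:count}. Using \eqref{eq:master}, \eqref{eq:incr} and $N\le CT/M\le CT/l$, we obtain
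\[
w-o(1)\le C\delta\log(1/\delta)+\frac{C_\delta}{R^2}+\frac{C_{\delta,R}}l+\frac{lT_\cO\,\ex N}T .
\]
Choosing $\delta$, $R$, $l$ and $K$ in turn makes the first three terms on the right as small as we wish. The claim now follows from \eqref{eq:value} and \eqref{eq:incr}.
\end{proof}

For example, take $\theta=\infty$ and $r=-\min\{\operatorname{dist}(\cdot,\cO),1\}$. The theorem shows that a bound $K$ independent of $n$ suffices to keep the population in a given neighborhood of $\cO$ for an expected fraction of the time as close to one as desired.

\subsection{The Lorenz System}\label{sec:lorenz}
Let $F$ be the Lorenz vector field with parameters $10$, $28$ and $8/3$, shifted and rescaled in space so that $\cU$ lies in the open positive orthant. Following~\cite{LSW}, write $F_i=F_i^+-F_i^-$, where $F_i^\pm$ are polynomials with nonnegative coefficients. Class $i$ gains a member at rate $n(F_i^++u_t)$ and loses one at rate $n(F_i^-+u_t)$. These rates, modified outside $\cU$ if necessary, satisfy our assumptions. Let $o$ denote the equilibrium contained in the attractor.

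\begin{corollary}
The classical Lorenz attractor satisfies {\rm(A1)--(A5)}, and $\cP$ consists of all its periodic orbits. Hence Theorems~\ref{thm:mf}, \ref{thm:small} and~\ref{thm:large} apply to this process, with the initial laws and horizons of Section~\ref{sec:model}. Formula \eqref{eq:exact} holds whenever $r(o)\le\sup_{\cO\in\cP}r(\cO)$.
\end{corollary}
\begin{proof}
Take the section of Theorem~\ref{thm:lorenz}, with $\cC=\{-1,0,1\}$, and a trapping region $\cU$ containing its flow box. That theorem gives (A1), (A2), (A5) and the regularity and uniqueness in (A4). Periodic orbits in $\Lambda$ cross $\Xi$ and avoid $\pi^{-1}\cC$. Each of them meets $\pi^{-1}(0,1)$, because the increasing expanding left branch of $f$ has no interior periodic point. Its preimages are therefore dense, by the locally eventually onto property.

For (A3), choose a bounded vector $e$ with $d\pi(x)e=1$. The kernel of $\omega_t(x)$ is spanned by $E^s$ and $F$ at $\varphi_tx$. Modulo $E^s$, the vectors $D\varphi_t(x)e$ and $F(\varphi_tx)$ span an area of at least $ce^{ct}$. Since $F$ is bounded, $D\varphi_t(x)e$ has distance at least $ce^{ct}$ from the kernel. As $\omega_t(x)$ takes the value one on this vector, (A3) follows.

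Finally, by Theorem~\ref{thm:closing}, every ergodic measure on $\Lambda$ other than the point mass at $o$ is a limit of periodic measures. The corresponding orbits eventually meet $\cU$, and so lie in $\Lambda$. Thus $r_{\max}=\max\{r(o),\sup_\cP r(\cO)\}$.
\end{proof}

\section{Conclusion}
We studied population processes with an attractor of Lorenz type and a control that leaves the drift unchanged. For the initial laws considered, the mean-field value is correct up to time $(\log n)/(2\chi)$. Beyond that time, and up to a small power of $n$, fine feedback on the noise changes the value at leading order, unless every periodic orbit has the physical mean reward. As the control bound grows, the reward of any periodic orbit becomes attainable on the remainder of the horizon. We have not identified the limit at a fixed $K>0$ or shown that it exists, and we have not treated horizons longer than $n^\kappa$.

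\appendix
\section{}\label{app:lem}
This appendix proves the deterministic estimates used above. The constant $C_1$ is chosen large and $c_1,c_2$ small, depending only on the flow.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $x_0,\dots,x_{j-1}\in\cB$ and $z\in I$. Suppose that numbers $e_i$ satisfy
\[
\operatorname{dist}(x_0,\cB_0)\le e_0,\quad|x_i-Px_{i-1}|\le e_i,\quad|f^iz-\pi x_i|\le e_i,\quad\sum_{i<j}e_i\,\dd(\pi x_i)^{-C_1}\le c_1 .
\]
Let $x(t)$, $0\le t\le\hat t=\sum_{i<j}\tau(x_i)$, be the concatenation of the orbit segments from $x_i$ to $Px_i$. Then $t_j(z)=\hat t+O(1)$ and, uniformly in $S\ge0$,
\[
G_S(z)=\int_0^{S\wedge\hat t}r(x(t))\,dt+G_{S-\hat t}(f^jz)+O(1).
\]
\end{lemma}
\begin{proof}
Choose $\tilde x_i\in\cB$ with $\pi\tilde x_i=f^iz$ and $|\tilde x_i-x_i|\le Ce_i$. By \eqref{eq:basic}, the orbits of $x_i$ and $\tilde x_i$ stay within $e_i'=e_i\dd(\pi x_i)^{-C}$ of each other up to time $\tau(x_i)$. So $\varphi_{\tau(x_i)}\tilde x_i$ lies in $\cB$, and by continuity of $\tau$ it lies in the fibre over $f^{i+1}z$. For $i+1<j$ it is within $e_i'+Ce_{i+1}$ of $\tilde x_{i+1}$. By (A2), moving a starting point a distance $e$ within a fibre changes every return time, and the integral of $r$ over every horizon, by $O(e)$. Summing over $i$ gives a bounded total error. Passing from $\iota z$ to $\tilde x_0$ at the start, and to $\iota f^jz$ at the end, costs $O(1)$.
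\end{proof}

An interval $J\ni z$ is \emph{$j$-admissible at $z$} if $E:=\sum_{i<j}(|J|D_i(z))^\alpha\,\dd(f^iz)^{-C_1}\le c_2$.

\begin{lemma}[Distortion]\label{lem:dist}
If $J$ is $j$-admissible at $z$, then $f^j$ is a diffeomorphism on $J$. For $i\le j$ we have $D_i/D_i(z)=1+O(E)$ on $J$, and $\log D_i$ has $\alpha$-H\"older constant $O(|J|^{-\alpha})$ there. Moreover, let $x\in\cB_0$ with $\pi x=z$, and let $z'\in J$. Then $t_j(z')=t_j(x)+O(1)$ and
\begin{align*}
G_S(z')&=\int_0^{S\wedge t_j(x)}r(\varphi_tx)\,dt+G_{S-t_j(x)}(f^jz')+O(1),\\
H_k(z')&=H_j(z)+H_{k-j}(f^jz')+O(1)\qquad(k\ge j).
\end{align*}
\end{lemma}
\begin{proof}
On the interval of radius $\dd(y)/2$ about $y$, the function $\log|f'|$ has $\alpha$-H\"older constant $C\dd(y)^{-C}$, and $h$ has Lipschitz constant $2/\dd(y)$. Induction on $i<j$ gives $|f^iJ|\le2|J|D_i(z)\le\dd(f^iz)/2$, together with the distortion bounds. The estimate for $H$ follows by summation. The others follow from Lemma~\ref{lem:shadow} with $x_i=P^ix$.
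\end{proof}

The next estimate is uniform in the horizon and needs no mixing property of the flow. The operator $\cL$ and the norm $\|\cdot\|$ are those of Theorem~\ref{thm:keller}.

\begin{lemma}\label{lem:poisson}
Let $\Phi$ be $G_S$ or $H_k$, for any $S$ or $k$. If $\int g=0$, $\|g\|_1\le1$ and $\|g\|\le A$ with $A\ge2$, then $|\int g\Phi|\le C\log^2A$. Moreover, as $S'\to\infty$,
\[
\int(G_S-G_{S-S'})\,d\nu=\bar rS'+o(S'),\qquad\text{uniformly in }S\ge S'.
\]
\end{lemma}
\begin{proof}
By (A2) and \eqref{eq:basic}, $|\Phi-\Phi\circ f|\le\Upsilon:=C(|\log\dd|+|\log\dd|\circ f^k)$, where $k=0$ in the case of $G_S$. The set $\{\Upsilon>t\}$ has measure at most $Ce^{-ct}$. Hence $\int|g'|\Upsilon\le C\log A$ for any function $g'$ with $\|g'\|_1\le C$ and $\|g'\|_\infty\le CA$. Take $j=\lceil C\log A\rceil$, so that $\|\cL^jg\|\le C$. Then
\[
\int g\Phi=\int\Big(\sum_{i<j}\cL^ig+(1-\cL)^{-1}\cL^jg\Big)(\Phi-\Phi\circ f),
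\]
and each of the $j+1$ terms is $O(\log A)$.

For the second claim, put $j=\lfloor S'/\bar\tau\rfloor$. By (A2), $G_S=G_{S'}+G_{S-S'}\circ f^j+O(1+|t_j-S'|)$. Integrate against the invariant measure $\nu$ and use (A5). The convergence $t_j/j\to\bar\tau$ holds in $L^1(\nu)$, because $t_j/j$ is dominated by a multiple of the Birkhoff average of $|\log\dd|$.
\end{proof}

By \eqref{eq:basic}, there is $c_3>0$ with $D_i/D_j\le Ce^{-c_3(j-i)}$ for $i\le j$. We fix the constant in \eqref{eq:reg} as $b=\alpha c_3/(2C_1+4)$. Summing a geometric series shows that, if $(z,j)$ is $Q$-regular and $\rho\ge2$, then
\begin{equation}\label{eq:adm}
\big[z-\rho/D_j(z),\ z+\rho/D_j(z)\big]\text{ is $j'$-admissible at $z$,}\qquad j'=j-\lceil C_Q\log\rho\rceil,
\end{equation}
provided $j'\ge1$. By \eqref{eq:reg}, $D_{j'}(z)/D_j(z)\ge\rho^{-C'_Q}$. Likewise, the interval of radius $c_Q/D_j(z)$ about $z$ is $j$-admissible if $c_Q$ is small.

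\begin{lemma}\label{lem:pliss}
There is $Q=Q(\delta)$ such that, if $\Psi(z)<1$, the flights $j<m$ for which $(z,j)$ is not $Q$-regular have total duration at most $C\log(1/\delta)H(z)$.
\end{lemma}
\begin{proof}
Since $\Psi(z)<1$, the truncation in $h$ is inactive, and $|\log\dd(f^iz)|\le\log(1/\delta)+h(f^iz)$ for $i<m$. If $\sum_{k=i}^jh(f^kz)\le b(j-i+1)$ for every $i\le j$, then \eqref{eq:reg} holds with a suitable $Q(\delta)$, by (A4). Working backwards from $m-1$, we can cover all other indices by disjoint blocks on which the average of $h(f^kz)$ exceeds $b$. There are thus at most $H(z)/b$ such indices. Flight $j$ lasts at most $C(\log(1/\delta)+h(f^jz))$, and summing proves the lemma.
\end{proof}

\begin{lemma}[Gaussian averages]\label{lem:smooth}
Fix $Q$ and $\rho\ge2$, and let $n$ be large. Let $(z,j)$ be $Q$-regular, with $j\le m$ and $s=1/D_j(z)\le n^{-1/4}$. If $|z'-z|\le\rho s$ and $s/\rho\le s'\le\rho s$, then
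\[
|U_\Phi(z',s'^2)-U_\Phi(z,s^2)|\le
\begin{cases}C_Q\log^2\rho,&\Phi=G,H,\\ n^{-a/2},&\Phi=\Psi.\end{cases}
\]
The first bound also holds with $\int g\Phi$ in place of $U_\Phi(z',s'^2)$, if $g$ is a probability density supported within $\rho s$ of $z$ and $\|s\,g(z+s\,\cdot)\|_{C^\alpha}\le\rho$.
\end{lemma}
\begin{proof}
Let $2\le\rho'\le\log^2n$, and let $J$ and $j'$ be given by \eqref{eq:adm} with $\rho'$ in place of $\rho$. We have $j'\ge1$, since \eqref{eq:reg} implies $j\ge c_Q\log n$. Suppose that $g$ is supported in $J$ and that, for some $\varpi>0$,
\[
\int g=0,\qquad\|g\|_1\le\varpi,\qquad\|s\,g(z+s\,\cdot)\|_{C^\alpha}\le\varpi\rho'^{\,C}.
\]
By Lemma~\ref{lem:dist}, the image of $g$ under $f^{j'}$ has H\"older norm at most $\varpi\rho'^{\,C_Q}$. By the same lemma, on $J$ each of $G$ and $H$ equals a constant, plus a function $G_S\circ f^{j'}$ or $H_k\circ f^{j'}$, plus $O(1)$. Lemma~\ref{lem:poisson} gives
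\begin{equation}\label{eq:piece}
\Big|\int g\Phi\Big|\le C_Q\,\varpi\log^2\rho',\qquad\Phi=G,H.
\end{equation}
Fix a smooth probability density $g_0$ of width $s$ centred at $z$. Split the normal density by a smooth partition of unity into pieces at distances of order $2^ks'$ from $z'$. From each piece subtract its mass times $g_0$, and apply \eqref{eq:piece} with $\rho'=2^{k+2}\rho$ and $\varpi=Ce^{-c4^k}$. The pieces with $\rho'>\log^2n$ contribute $o(1)$, as $\|\Phi\|_\infty\le n$. Summing gives $U_\Phi(z',s'^2)=\int g_0\Phi+O_Q(\log^2\rho)$. This proves the first bound. The last assertion follows by applying \eqref{eq:piece} to $g-g_0$.

For $\Psi$, take $\rho'=\log^2n$. Both normal laws have mass less than $n^{-2}$ outside $J$. A term of $\Psi$ with $i<j'$ vanishes on $J$ unless $\dd(f^iz)\le6n^{-a}$. In that case \eqref{eq:reg} and $b\le c_3/2$ give $e^{-c_3(j-i)}\le C_Qn^{-2a}$. The term oscillates on $J$ by at most $Cn^a\rho'e^{-c_3(j-i)}$, so these terms together oscillate by at most $C_Q\rho'n^{-a}$. The images under $f^{j'}$ of the two normal laws restricted to $J$ have densities at most $\rho'^{\,C_Q}$. By Theorem~\ref{thm:keller}, the terms with $i\ge j'$ have total mean at most $C\rho'^{\,C_Q}mn^{-a}$. Since $m\le Cn^{a/4}$, the bound follows.
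\end{proof}

\begin{lemma}[Targets]\label{lem:target}
Given $Q=Q(\delta)$ and $\cO$, there is $Q_*\ge Q$, independent of $l$, with the following properties.
\begin{enumerate}
\item[(i)] Let $(z,j)$ be $Q$-regular with $t_j(z)\le T-lT_\cO-Q_*$, and let $s=e^{-\lceil\log D_j(z)\rceil}$. Then there is a target at scale $s$ within distance $s$ of $z$.
\item[(ii)] For every target $z_*$ at a scale $s\le\e$, and $n$ large given $l$,
\begin{align*}
U_G(z_*,s^2e^{-2L})-U_G(z_*,s^2)&=lT_\cO(r(\cO)-\bar r)+o(l),\\
U_H(z_*,s^2e^{-2L})-U_H(z_*,s^2)&\le C_\delta .
\end{align*}
The term $o(l)$ refers to $l\to\infty$ with $\delta$ fixed, and is uniform in $n$ and the target.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $c_Q\le1/(8Q)$ small. The interval of radius $c_Q/D_j(z)$ about $z$ is $j$-admissible, and its image under $f^j$ has length at least $c_Q$. By (A4), that image meets a fixed finite set of preimages of $y_\cO$. Let $z_*$ be the pullback of such a point. Up to step $j$, the orbit of $z_*$ is compared with that of $z$ by Lemma~\ref{lem:dist}. Afterwards it stays in a fixed finite set disjoint from $\cC$, and it reaches $y_\cO$ after a bounded number of steps. All the requirements on a target follow if $Q_*$ is large.

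(ii) Let $g$ be a fixed smooth probability density supported in a neighborhood of $y_\cO$ that is small in terms of $Q_*$. For $k\in\{0,l\}$, let $g_k$ be its pullback under the branch of $f^{j_*+kq}$ at $z_*$. By Lemmas~\ref{lem:dist} and~\ref{lem:smooth}, the two values of $U_\Phi$ in the statement equal $\int g_l\Phi$ and $\int g_0\Phi$, up to $O_\delta(1)$.

Put $t_*=t_{j_*}(z_*)$. Apply Lemma~\ref{lem:dist} first for $j_*$ steps along $\iota z_*$, and then for $kq$ steps along $x_\cO$. Then replace $g$ by the density of $\nu$, using Lemma~\ref{lem:poisson}. Since $h$ vanishes on the orbit of $y_\cO$, we obtain
\begin{align*}
\int g_kG&=G_{t_*}(z_*)+kT_\cO\,r(\cO)+\int G_{T-t_*-kT_\cO}\,d\nu+O_\delta(1),\\
\int g_kH&=H_{j_*}(z_*)+(m-j_*-kq)\int h\,d\nu+O_\delta(1).
\end{align*}
Subtract the case $k=0$ from the case $k=l$, and use the second part of Lemma~\ref{lem:poisson}.
\end{proof}

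\section{}\label{app:known}
We record the known results on dynamical systems that are used in the paper.

\begin{theorem}[Keller~\cite{Keller}]\label{thm:keller}
Let $f$ be an interval map with finitely many monotone branches, on each of which $1/|f'|$ is $\alpha$-H\"older. Suppose some iterate of $f$ is uniformly expanding, and let $\cL$ be the transfer operator of $f$ with respect to Lebesgue measure. There is a Banach space of functions, with $c\|g\|_\infty\le\|g\|\le C\|g\|_{C^\alpha}$, on which $\cL$ is quasi-compact and
\[
\|\cL^kg\|\le Ce^{-ck}\|g\|+C\|g\|_1 .
\]
In particular, $\sup_k\|\cL^k1\|_\infty<\infty$. If the absolutely continuous invariant probability is unique, then its density lies in this space, and $1-\cL$ has a bounded inverse on the functions of integral zero.
\end{theorem}

\begin{theorem}[Structure of the Lorenz attractor {\cite{Tucker}, \cite[Section 2]{AMV}, \cite{AM17,APPV}, \cite[Propositions 2.7--2.10]{AM19}}]\label{thm:lorenz}
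The classical Lorenz equations have a geometric Lorenz attractor $\Lambda$. Near $\Lambda$ there is an invariant, exponentially contracted $C^{1+\alpha}$ foliation by curves, tangent to a bundle $E^s$, and $D\varphi_t$ expands area in $\mathbb R^3/E^s$ at a uniform exponential rate. There is a $C^{1+\alpha}$ cross-section $\Xi$, made of leaves and meeting $\Lambda$ in its interior, whose return map sends leaves strictly into leaves. The return time is constant on leaves and has a logarithmic singularity on one of them.

The quotient map $f$ on $[-1,1]\setminus\{0\}$ satisfies $f'(y)=|y|^{\gamma-1}g(y)$, with $0<\gamma<1$ and $g$ positive and H\"older. Some iterate of $f$ is uniformly expanding, and $f$ is locally eventually onto: every open interval has an iterate containing $(0,1)$. The map $f$ has a unique absolutely continuous invariant probability, which is ergodic. Its lift to the flow is the physical measure $\mu$, and it describes the statistics of almost every leaf.
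\end{theorem}

\begin{theorem}[Li, Liang and Liu~\cite{LLL}]\label{thm:closing}
For a $C^{1+\alpha}$ flow on a compact manifold, every ergodic hyperbolic measure that is not supported on an equilibrium is a weak limit of measures carried by periodic orbits.
\end{theorem}

This applies to the Lorenz flow after modifying $F$ away from $\cU$. By Theorem~\ref{thm:lorenz}, each ergodic measure on $\Lambda$ other than the point mass at $o$ has one negative and one positive exponent besides that of the flow direction, and so is hyperbolic.

\end{document}
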